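\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abr}[1]{\left\langle#1\right\rangle}
\newcommand{\alg}[1]{\textsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Stochastic Proximal Point Methods without Continuity:\\ High Accuracy in Few Passes for Large Random Finite Sums}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

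\begin{abstract}
We study inclusions $0\in\mu x+\frac1n\sum_{i=1}^nA_i(x)$ in $\R^d$, where $\mu>0$ and the $A_i$ are maximally monotone, have full domain, and may jump at unrelated points. Suppose that the $A_i$ are drawn independently and are $L$-Lipschitz in mean. We give a variance-reduced proximal point method that, with high probability, reaches accuracy $\epsilon$ with $\tO(n+d^2+d^3L^2/\mu^2)$ operator evaluations, where $\tO$ hides logarithmic factors, including powers of $\log(1/\epsilon)$. The hypothesis covers arbitrary convex losses with a smooth expectation, and arbitrary bounded monotone operators under independent Gaussian shifts. If $n$ dominates the other terms by a fixed power and the relative accuracy is inverse polynomial in $n$, then $\cO(n)$ evaluations suffice. In contrast, for worst-case bounded operators and $n\ge d\gg\log n$, every randomized algorithm needs $\Omega(n(d/\log n)^{1/3})$ evaluations or resolvents to reach an inverse polynomial accuracy.
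\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the finite-sum monotone inclusion
\begin{equation}\label{eq:problem}
\text{Find}~~x^\star\in\R^d~~\text{such that}~~0\in\mu x^\star+\frac1n\sum_{i=1}^nA_i(x^\star),
\end{equation}
where $\mu>0$ is known and each $A_i$ is maximally monotone with $A_i(x)\neq\emptyset$ for all $x$. Any average of $\mu$-strongly maximally monotone operators with full domain can be written this way. The operators are black boxes. A \emph{call} returns some element of one set $A_i(x)$, and a \emph{pass} consists of $n$ calls. We count the calls needed to find $x$ with $\norm{x-x^\star}\le\epsilon$.

For Lipschitz operators, variance reduction gives complexities that are logarithmic in $1/\epsilon$ and in which $n$ and the conditioning are added rather than multiplied. We prove that this additive structure survives when the operators are discontinuous, provided that they are independent and Lipschitz \emph{in mean}. The dimension then enters the additive term polynomially. We also prove that the additive structure is lost in the worst case.

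\subsection{Motivation}

Variance-reduced methods for minimization \cite{jz13} and for monotone problems \cite{pb16,am22} usually assume Lipschitz continuity in mean square. The optimal complexity under that assumption, among linear-span methods, was recently determined in \cite{zhou26}. Proximal methods can use a similarity constant $\delta$ in place of the Lipschitz constant \cite{kj23}. Sadiev, Condat and Richt\'arik \cite{scr24} extended this to set-valued operators. Under their \emph{expected similarity}, the method \alg{L-SVRP} needs $\cO((n+\delta^2/\mu^2)\log(1/\epsilon))$ calls to operators and resolvents, even if the operators are discontinuous.

However, expected similarity essentially requires a jump at the solution to be shared by all operators. In quantile regression and support vector machines, each data point has its own kink, and the solution typically lies on several of them. The assumption then fails, as we show in Section~\ref{sec:sim}. For such problems, the known black-box guarantees are of two kinds. Cutting-plane methods are logarithmic in $1/\epsilon$, but make of order $d$ passes for each digit of accuracy \cite{lev65,new65,lut85}. The method of \cite{dong22} improves on this when each term depends on few coordinates. Dimension-free methods are polynomial in $1/\epsilon$, and this is unavoidable in high dimension \cite{ws16}.

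We ask whether a few passes suffice to solve a large, genuinely nonsmooth instance of \eqref{eq:problem} to high accuracy. Our answer has three parts.
\begin{itemize}
\item We introduce \alg{P-SVRP}, which finds out which operators vary near the solution by evaluating them at a few random points. It is correct with high probability on every instance. Its cost is additive in $n$ under a first-moment condition at $x^\star$ that tolerates a small number of exceptional operators (Theorem~\ref{th:alg}).
\item Independent operators that are $L$-Lipschitz in mean satisfy this condition with high probability (Theorem~\ref{th:random}). This gives our main result, the complexity $\tO(n+d^2+d^3L^2/\mu^2)$ (Theorem~\ref{th:main}). For convex minimization, it suffices that the \emph{expected} loss be smooth.
\item On worst-case bounded operators with $n\ge d\gg\log n$, every algorithm needs $\Omega((d/\log n)^{1/3})$ passes, even with resolvents (Theorem~\ref{th:lower}).
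\end{itemize}

\section{Definitions and Properties of Monotone Operators}

We write $[n]\eqdef\{1,\ldots,n\}$, $I$ for the identity, and $\Ball(x,r)$ for the closed ball. Logarithms are natural unless a base is shown.

\subsection{Monotone Operators}

A set-valued operator $B$ on $\R^d$ is \emph{$\mu$-strongly monotone} if $\abr{a-a',x-x'}\ge\mu\norm{x-x'}^2$ whenever $a\in B(x)$ and $a'\in B(x')$. It is \emph{monotone} if this holds with $\mu=0$, and \emph{maximally monotone} if, in addition, it has no proper monotone extension.

We use the following standard facts \cite{bc17}. Maximally monotone operators with full domain are bounded on bounded sets, and their class is closed under nonnegative linear combinations. For such an operator $B$, the operator $\mu I+B$ has exactly one zero $\hat x$, and
\begin{equation}\label{eq:stab}
\norm{x-\hat x}\le\norm{h}/\mu\qquad\text{for every }h\in\mu x+B(x).
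\end{equation}
In particular, $x^\star$ exists and is unique. We fix $a_i^\star\in A_i(x^\star)$ with $\mu x^\star+\frac1n\sum_ia_i^\star=0$.

Our method rests on one observation: if a monotone operator changes near $w$, then the change can be seen from a large set of more distant points.

\begin{lemma}[probing]\label{lem:probe}
Let $B$ be monotone, $a\in B(w)$, $a'\in B(x)$, $b\in B(y)$, and $r,\Lambda>0$. Suppose that
\[
\norm{x-w}\le r,\qquad\norm{y-w}\le\Lambda r,\qquad\abr{a'-a,y-w}\ge2r\norm{a'-a}.
\]
Then $\norm{a'-a}\le(\Lambda+1)\norm{b-a}$.
\end{lemma}

\subsection{The Resolvent and Its Computation}

The \emph{resolvent} of $B$ with stepsize $\gamma>0$ is $(I+\gamma B)^{-1}$. Evaluating it means finding the zero of a strongly monotone operator. We do this with a variant of the center-of-gravity method \cite{lev65,new65}; see \cite{lut85} for cutting planes on monotone problems.

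Given a $\mu$-strongly monotone operator $H$, the procedure $\alg{Cut}(H,w,r,\zeta)$ starts from $P_0\eqdef\Ball(w,2r)$. At step $t$, it returns $w$ if $P_t$ is empty, and returns any point of $P_t$ if $\operatorname{diam}P_t\le\zeta$. Otherwise, it obtains $h_t\in H(y_t)$ at the centroid $y_t$ of $P_t$, and sets
\[
P_{t+1}\eqdef P_t\cap\big\{y:\abr{h_t,y_t-y}\ge\mu\norm{y_t-y}^2\big\}.
\]

\begin{lemma}[cost of a resolvent]\label{lem:cut}
Suppose that the values of $H$ on $P_0$ are nonempty and bounded in norm by $\Gamma$. Let $0<\zeta\le r$ and $\varrho\eqdef\max\{2r,\Gamma/(2\mu)\}$. Then \alg{Cut} evaluates $H$ at most $1+2.2\,d\log(16\varrho r/\zeta^2)$ times. If $P_0$ contains a zero of $H$, the output is within distance $\zeta$ of it.
\end{lemma}

\subsection{Similarity Between Operators}\label{sec:sim}

For Problem~\eqref{eq:problem}, the expected similarity of \cite{scr24} asks that, for all $x$ and $a_i\in A_i(x)$, and a suitable choice of the $a_i^\star$,
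\begin{equation}\label{eq:expsim}
\frac1n\sum_{i=1}^n\Big\|a_i-a_i^\star-\frac1n\sum_{j=1}^n(a_j-a_j^\star)\Big\|^2\le\delta^2\norm{x-x^\star}^2 .
\end{equation}
Consider the regularized median, where $d=1$, $n\ge2$ and $A_i=\partial|\cdot-c_i|$ with distinct $c_i$. Suppose that $x^\star=c_1$. Then the $a_i^\star$ are uniquely determined. As $x\to x^\star$ from the right or left, the difference in the first term of \eqref{eq:expsim} tends to $(1-\frac1n)(\pm1-a_1^\star)$. These two limits cannot both vanish, so \eqref{eq:expsim} fails for every $\delta$.

We replace the second moment by the first, and allow some exceptions.

\begin{assumption}[trimmed similarity at accuracy $\epsilon$ and radius $D$]\label{as:trim}
There exist $\delta,m,G\ge0$ with the following property. For every $x\in\Ball(x^\star,D)$ and $a_i\in A_i(x)$, $i\in[n]$, we have $\max_i\norm{a_i-a_i^\star}\le G$, and there is a set $\mathcal E$ of at most $m$ indices such that
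\begin{equation}\label{eq:trim}
\frac1n\sum_{i\notin\mathcal E}\norm{a_i-a_i^\star}\le\delta\max\{\norm{x-x^\star},\epsilon\}.
\end{equation}
\end{assumption}

The set $\mathcal E$ may depend on $x$ and on the $a_i$, and the algorithm does not know it. A finite $G$ always exists, and it will appear only inside a logarithm. Unlike \eqref{eq:expsim}, the condition does not subtract the average. A discontinuity shared by all operators should therefore be supplied as a separate term, which counts as one exception.

Our second assumption concerns the way the operators are generated.

\begin{assumption}[independence and Lipschitz continuity in mean]\label{as:mean}
The operators $A_1,\ldots,A_n$ are random and independent. For each $i$ and $x$, there is a selection $a_i(x)\in A_i(x)$ that is a measurable function of $A_i$. For some $L>0$ and all $x,y\in\R^d$,
\begin{equation}\label{eq:mean}
\frac1n\sum_{i=1}^n\E\norm{a_i(x)-a_i(y)}\le L\norm{x-y}.
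\end{equation}
\end{assumption}

The first moment matters here. For the median with $c_i$ uniform on $[-1,1]$, \eqref{eq:mean} holds with $L=1$. The root mean square of the same difference is of order $|x-y|^{1/2}$ for nearby points of $[-1,1]$. More generally, consider quantile regression with features $z$ and a response whose conditional density is at most $b$. A subgradient jumps by $\pm z$ when the residual changes sign, so \eqref{eq:mean} holds with $L=b\,\E\norm z^2$.

\section{The Probed Stochastic Variance-Reduced Proximal Point Method (P-SVRP)}

Each iteration of \alg{P-SVRP} has two phases. First, it evaluates all operators at the current point and at a few random points around it. By Lemma~\ref{lem:probe}, this gives upper bounds $s_i$ on the unknown quantities $\norm{a_i-a_i^\star}$. Second, it samples a minibatch according to these scores and takes a corrected proximal step. Operators with a large score are kept with probability one.

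\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $x^0\in\R^d$, radius $R$, accuracy $\epsilon\in(0,R)$, $p\in(0,1)$, $\eta\in(0,\frac12]$, integer $J\ge1$
\STATE $T\eqdef\lceil\log(R/\epsilon)/\log(1/\eta)\rceil$, \quad $\ell\eqdef\log(6T/p)$, \quad $\Lambda\eqdef2\sqrt d\,(3nT/p)^{1/J}$
\FOR{$k=0,\ldots,T-1$}
\STATE Set $r\eqdef\eta^kR$ and obtain $a_i\in A_i(x^k)$ for all $i\in[n]$
\STATE Sample $\theta_1,\ldots,\theta_J$ independently and uniformly on the unit sphere
\STATE Obtain $b_{i,y}\in A_i(y)$ for all $i\in[n]$ and $y\in Y\eqdef\{x^k\pm\Lambda r\theta_j:j\in[J]\}$
\STATE $s_i\eqdef(\Lambda+1)\max_{y\in Y}\norm{b_{i,y}-a_i}$
\STATE Let $\tau>0$ solve $\tau^2+\tau\sum_i\min\{s_i,\tau\}=\Theta$, where $\Theta\eqdef\big(n\eta\mu r/(4\ell)\big)^2$
\STATE Put each $i$ in $\cS$ independently, with probability $\pi_i\eqdef\min\{1,\max\{s_i/\tau,1/n\}\}$
\STATE $H(x)\eqdef\mu x+\frac1n\sum_{i=1}^na_i+\frac1n\sum_{i\in\cS}\big(A_i(x)-a_i\big)/\pi_i$
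\STATE $x^{k+1}\eqdef\alg{Cut}(H,x^k,r,\eta r/2)$
\ENDFOR
\end{algorithmic}
\caption{Probed Stochastic Variance-Reduced Proximal Point Method (\alg{P-SVRP})}
\end{algorithm}

The equation for $\tau$ has a unique solution, because its left side increases continuously from $0$ to $\infty$. The zero of $H$ is a resolvent of the sampled operator $\frac1n\sum_{i\in\cS}A_i/\pi_i$. It is the minibatch form of the operator-corrected step of \cite{scr24}, with an infinite stepsize.

\begin{theorem}\label{th:alg}
In Problem~\eqref{eq:problem}, suppose that $\norm{x^0-x^\star}\le R$. With probability at least $1-p$, \alg{P-SVRP} has both of the following properties.
\begin{enumerate}
\item[(i)] $\norm{x^k-x^\star}\le\eta^kR$ for all $k\le T$. In particular, $\norm{x^T-x^\star}\le\epsilon$.
\item[(ii)] If Assumption~\ref{as:trim} holds with $D=(\Lambda+1)R$, each iteration makes at most $(2J+1)n+3d\Phi N$ calls, where
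\begin{equation}\label{eq:N}
N\eqdef\ell+4+12Jm+1568\left(\frac{J\ell\Lambda^2\delta}{\eta\mu}\right)^2,\qquad
\Phi\eqdef\log\left(\frac{128}{\eta^2}\Big(1+\frac{nG}{\mu\epsilon}\Big)\right).
\end{equation}
\end{enumerate}
\end{theorem}

The method does not use $\delta$, $m$ or $G$, and Assumption~\ref{as:trim} affects only its cost. With $\eta=\frac12$ and $J=\lceil\log(3nT/p)\rceil$, we have $\Lambda\le2e\sqrt d$, and the total number of calls is
\[
\tO\left(n+d(m+1)+d^3\,\frac{\delta^2}{\mu^2}\right).
\]
This has the same shape as the bound $n+\delta^2/\mu^2$ for \alg{L-SVRP}, with powers of $d$ as the price for admitting unrelated jumps.

Importance sampling by Lipschitz constants is classical \cite{pb16}, and \cite{vlz15} samples by local smoothness constants, for smooth losses. The probes extract comparable local information from a discontinuous black box, using monotonicity alone.

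\section{P-SVRP for Random Operators}

Under Assumption~\ref{as:mean}, the realized operators need not be continuous, and $x^\star$ depends on all of them. We therefore establish \eqref{eq:trim} for all pairs of points at once.

\begin{theorem}\label{th:random}
Let Assumption~\ref{as:mean} hold. Fix $x^0\in\R^d$, $0<\epsilon\le D$ and $p\in(0,1)$, and let
\[
m\eqdef6d\log\frac{49d^2D}{\epsilon}+3\log\frac2p,\qquad G\eqdef\frac{48d^2nLD}{p}.
\]
With probability at least $1-p$, the following holds for all $x,x'\in\Ball(x^0,D)$, $a_i\in A_i(x)$ and $a_i'\in A_i(x')$. We have $\max_i\norm{a_i-a_i'}\le G$, and there is a set $\mathcal E$ of at most $m$ indices such that
\[
\frac1n\sum_{i\notin\mathcal E}\norm{a_i-a_i'}\le7L\max\{\norm{x-x'},\epsilon\}.
\]
\end{theorem}

Combining Theorems~\ref{th:alg} and \ref{th:random} gives the main result.

\begin{theorem}\label{th:main}
In Problem~\eqref{eq:problem}, let Assumption~\ref{as:mean} hold, and fix $x^0$, $0<\epsilon<R$ and $p\in(0,1)$. In each of the following two cases, outside an event of probability at most $2p$, if $\norm{x^0-x^\star}\le R$ then \alg{P-SVRP} returns a point within distance $\epsilon$ of $x^\star$ at the stated cost.
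\begin{enumerate}
\item[(i)] With $\eta=\frac12$ and $J=\lceil\log(3nT/p)\rceil$, so that $T=\lceil\log_2(R/\epsilon)\rceil$, the number of calls is
\begin{equation}\label{eq:main}
\cO\left(nT\log\frac{3nT}{p}\right)+\tO\left(d^2+d^3\,\frac{L^2}{\mu^2}\right).
\end{equation}
Here $\tO$ hides powers of the logarithms of $n$, $d$, $1/p$, $R/\epsilon$ and $1+L/\mu$.
\item[(ii)] Let $n\ge2$, $\alpha\in(0,1)$ and $c\ge1$. Suppose that $d^2+d^3L^2/\mu^2\le n^{1-\alpha}$ and $R/\epsilon\le n^c$. With $p=1/n$, $J=\lceil20/\alpha\rceil$ and $\eta=\min\{\frac12,n^{-1/J}\}$, the number of calls is at most $Cn$, where $C$ depends only on $\alpha$ and $c$.
\end{enumerate}
\end{theorem}

The order $n$ in (ii) is optimal at small $\epsilon$. Indeed, take $d=1$ and let the $A_i$ be independent constant signs. Then any $n/2$ unqueried operators move $x^\star$ by order $1/(\mu\sqrt n)$ with constant probability.

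Assumption~\ref{as:mean} holds in two broad settings, neither of which requires any continuity of the individual operators.

\begin{proposition}\label{prop:ex}
Assumption~\ref{as:mean} holds in the following cases.
\begin{enumerate}
\item[(a)] $A_i=\partial f_i$, where $f_1,\ldots,f_n:\R^d\to\R$ are independent random convex functions with $\E|f_i(x)|<\infty$ for all $x$, and $\frac1n\sum_i\E f_i$ has a $\beta$-Lipschitz gradient, $\beta>0$. One can take $L=\sqrt d\,\beta$.
\item[(b)] $A_i(x)=C_i(x+u_i)$, where the $C_i$ are deterministic maximally monotone operators with full domain and values of norm at most $M$, and the $u_i\sim\mathcal N(0,\sigma^2I)$ are independent. One can take $L=e\sqrt d\,M/\sigma$.
\end{enumerate}
\end{proposition}

By (a), ridge-regularized empirical risk minimization with \emph{arbitrary} convex losses costs $\tO(n+d^2+d^4\beta^2/\mu^2)$ subgradients whenever the population risk is $\beta$-smooth. By (b), \emph{every} instance of \eqref{eq:problem} with operators bounded by $M$ has smoothed complexity $\tO(n+d^2+d^4M^2/(\mu\sigma)^2)$, in the sense of \cite{st04}. As usual in smoothed analysis, it is the perturbed problem that is solved.

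The closest earlier idea is the preprocessing of Portnoy and Koenker \cite{pk97} for quantile regression. It uses a pilot estimate to aggregate the observations whose residual signs are predictable, and solves a reduced problem. Clarkson's algorithm \cite{cla95} also reduces a tall problem to small ones, but makes at least of order $d$ passes in the worst case. Nearly linear running times for tall $\ell_1$ regression are known from interior-point methods \cite{vdb21}. These methods use the explicit linear structure of the data. Probabilistic analyses of first-order methods for matrix games \cite{as24} and linear programs \cite{xio25} bound the number of full matrix--vector products by a polynomial in the dimensions. In Theorem~\ref{th:main}, the operators are unstructured, and the number of passes has no polynomial dependence on the dimension or the conditioning.

We do not claim that the powers of $d$ in \eqref{eq:main} are optimal. Up to logarithms, the bound improves on the $nd$ calls of cutting planes when $n\gg d+d^2L^2/\mu^2$. It counts calls only, and does not charge for the geometric computations in \alg{Cut}.

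\section{A Lower Bound in the Worst Case}

We now show that an additive bound is impossible for worst-case bounded operators. Here a call may return either an element of $A_i(x)$, selected by a rule that is part of the instance, or a resolvent $(I+\gamma A_i)^{-1}(z)$ for any $\gamma>0$. The algorithm may be adaptive and randomized, with unlimited memory and computation.

\begin{theorem}\label{th:lower}
Let $\mu,M>0$, and let $K\ge1$, $n\ge2K$ and $d\ge2048K^3\log(4nK)$ be integers. Set
\[
R\eqdef\frac{M}{2\mu n\sqrt K},\qquad\epsilon\eqdef\frac{M}{8\mu nK}.
\]
For every algorithm that makes fewer than $nK/8$ calls, there are convex $M$-Lipschitz functions $f_i$ on $\R^d$ with the following property. Problem~\eqref{eq:problem} with $A_i=\partial f_i$ has $\norm{x^\star}\le R$, and the algorithm returns a point within distance $\epsilon$ of $x^\star$ with probability at most $2/3$.
\end{theorem}

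For $n\ge d\gg\log n$, one can take $K$ of order $(d/\log n)^{1/3}$. As an illustration, let $M=\mu=1$ and $n=d^8$. The worst case then needs $\Omega((d/\log d)^{1/3})$ passes. After independent Gaussian shifts with $\sigma=1/d$, the same accuracy takes $\cO(1)$ passes, by Theorem~\ref{th:main}(ii) with initial radius $1$. So the perturbation lowers the information-theoretic complexity of the problem, and not just the cost of one method.

The hard instances also satisfy Assumption~\ref{as:trim} at every radius, with $m=K$, $G=2M$ and $\delta/\mu=2n\sqrt K$. Since $n$ can be any large power of $d$, the polynomial dependence on $\delta/\mu$ in Theorem~\ref{th:alg} cannot be replaced by a polylogarithmic one while keeping the additive term polynomial in $d$ and $m$.

The construction adapts the hidden chains of \cite{nem94,ws16} and the use of a norm term to neutralize large queries \cite{dg20}. The bounds of \cite{ws16} are for dimensions that grow polynomially with $n$. To reach the regime $d\ll n$, we hide each link of the chain in a single operator.

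\newpage
\appendix
\noindent{\huge\textbf{Appendix}}

\medskip
We use four standard probability bounds.
\begin{itemize}
\item[(P1)] Let $\theta$ be uniform on the unit sphere of $\R^d$ and $v$ a unit vector. Then $\Prob(|\abr{v,\theta}|\le t)\le t\sqrt d$ for $t\ge0$. For $d\ge3$, this holds because the density of $\abr{v,\theta}$ is at most $\sqrt{d/(2\pi)}$. The cases $d\le2$ are direct.
\item[(P2)] In the same setting, $\Prob(\abr{v,\theta}\ge t)\le e^{-dt^2/2}$ for $t\ge0$ \cite{ball97}.
\item[(P3)] If $Y_i\in[0,1]$ are independent and $\sum_i\E Y_i\le a$, then $\Prob(\sum_iY_i\ge2a+t)\le e^{-t}$. This follows from $\E\exp(\sum_iY_i)\le e^{(e-1)a}$.
\item[(P4)] Let $Z_i$ be independent centered vectors in a Hilbert space, with $\norm{Z_i}\le b$ and $\sum_i\E\norm{Z_i}^2\le V$. Then $\Prob(\norm{\sum_iZ_i}\ge t)\le2\exp\big(-t^2/(2V+2bt/3)\big)$ \cite{pin94}.
\end{itemize}

\section{Proof of Lemma~\ref{lem:probe}}

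Monotonicity gives $\abr{b-a',y-x}\ge0$. Hence
\[
(\Lambda+1)r\norm{b-a}\ge\abr{b-a,y-x}\ge\abr{a'-a,y-w}+\abr{a'-a,w-x}\ge(2r-r)\norm{a'-a}.\qquad\qed
\]

\section{Proof of Lemma~\ref{lem:cut}}

The set used in the update at step $t$ is the ball with center $y_t-h_t/(2\mu)$ and radius $\norm{h_t}/(2\mu)$. By strong monotonicity, it contains any zero of $H$. A zero in $P_0$ therefore stays in every $P_t$, which proves the accuracy claim.

Each $P_t$ is an intersection of balls of radius at most $\varrho$. Suppose that two points at distance at least $\zeta$ lie in a ball of radius $\varrho'\le\varrho$. Then the distance from their midpoint to the center is at most
\[
\sqrt{\varrho'^2-\zeta^2/4}\le\varrho'-\zeta^2/(8\varrho).
\]
So, if $\operatorname{diam}P_t>\zeta$, then $P_t$ contains a ball of radius $\zeta^2/(8\varrho)$. In particular, its centroid is well defined.

If $h_t=0$, then $P_{t+1}$ is a single point and the procedure stops. Otherwise, $P_{t+1}$ lies in a half-space whose boundary passes through the centroid of $P_t$. Gr\"unbaum's theorem \cite{gru60} states that such a half-space contains at most a fraction $1-1/e$ of the volume of $P_t$. Thus, if an evaluation takes place at step $t$, then
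\[
\big(\zeta^2/(8\varrho)\big)^d\le(1-1/e)^t(2r)^d .
\]
Since $1/\log\frac{e}{e-1}<2.2$, we get $t\le2.2\,d\log(16\varrho r/\zeta^2)$.\qed

\section{Proof of Theorem~\ref{th:alg}}

Let $q\eqdef p/(3T)$, so that $2e^{-\ell}=q$ and $(2\sqrt d/\Lambda)^J=q/n$. Note that $\ell\ge1$ and $\Lambda\ge2$. Fix $k<T$, so that $r=\eta^kR>\epsilon$. Condition on the history up to and including the evaluations $a_i\in A_i(x^k)$, and suppose that $\norm{x^k-x^\star}\le r$.

We show that, with conditional probability at least $1-3q$, we have $\norm{x^{k+1}-x^\star}\le\eta r$ and the bound in (ii) holds for this iteration. The theorem then follows by induction and a union bound. Put $v_i\eqdef a_i^\star-a_i$.

\paragraph{The scores are upper bounds.}
Let $v_i\ne0$. By (P1), except with probability $q/n$, some $j$ satisfies $|\abr{v_i,\theta_j}|\ge2\norm{v_i}/\Lambda$. One of the two points $y=x^k\pm\Lambda r\theta_j$ then satisfies $\abr{v_i,y-x^k}\ge2r\norm{v_i}$. Lemma~\ref{lem:probe}, with $w=x^k$ and $x=x^\star$, gives $\norm{v_i}\le s_i$. So, except with probability $q$,
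\begin{equation}\label{eq:scores}
\norm{v_i}\le s_i\qquad\text{for all }i\in[n].
\end{equation}
We now also condition on the probes and their answers, and assume \eqref{eq:scores}.

\paragraph{Contraction.}
Let $\chi_i$ be the indicator of $i\in\cS$, and let $Z_i\eqdef(\chi_i/\pi_i-1)v_i$. Since $\mu x^\star+\frac1n\sum_ia_i=-\frac1n\sum_iv_i$, we have
\[
\frac1n\sum_{i=1}^nZ_i\in H(x^\star).
\]
The $Z_i$ are independent and centered, and $Z_i=0$ if $\pi_i=1$. If $\pi_i<1$, then $s_i<\tau$ and $\pi_i\ge s_i/\tau\ge\norm{v_i}/\tau$. Therefore
\[
\norm{Z_i}\le\frac{\norm{v_i}}{\pi_i}\le\tau\le\sqrt\Theta,\qquad
\E\norm{Z_i}^2\le\frac{\norm{v_i}^2}{\pi_i}\le\tau\min\{s_i,\tau\}.
\]
By the definition of $\tau$, the variances sum to at most $\Theta$. Apply (P4) with $t=2\ell\sqrt\Theta=n\eta\mu r/2$. The exponent is $4\ell^2/(2+4\ell/3)\ge\ell$, so $\norm{\sum_iZ_i}\le t$ except with probability $q$.

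By \eqref{eq:stab}, the zero $\hat x$ of $H$ then satisfies $\norm{\hat x-x^\star}\le\eta r/2$. In particular, $\hat x\in\Ball(x^k,2r)$. Lemma~\ref{lem:cut} gives $\norm{x^{k+1}-\hat x}\le\eta r/2$, and hence $\norm{x^{k+1}-x^\star}\le\eta r$.

\paragraph{Size of the minibatch.}
Let $u\eqdef1+\sum_i\min\{s_i/\tau,1\}$. Then $\tau^2u=\Theta$ and $\sum_i\pi_i\le u$. By (P3), $|\cS|\le2u+\ell$ except with probability $e^{-\ell}\le q$.

Now let Assumption~\ref{as:trim} hold. Apply it at $x^k$ and at the at most $2J$ points of $Y$, all of which lie in $\Ball(x^\star,(\Lambda+1)r)$. Let $\mathcal E$ be the union of the exceptional sets, so that $|\mathcal E|\le3Jm$. We have
\[
s_i\le(\Lambda+1)\Big(\norm{a_i-a_i^\star}+\sum_{y\in Y}\norm{b_{i,y}-a_i^\star}\Big).
\]
Since $r>\epsilon$ and $\Lambda\ge2$, it follows that
\[
Q\eqdef\sum_{i\notin\mathcal E}s_i\le(2J+1)(\Lambda+1)^2n\delta r\le7J\Lambda^2n\delta r .
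\]
Using $1/\tau=\sqrt{u/\Theta}$, we obtain
\[
u\le1+3Jm+Q\sqrt{u/\Theta}\le1+3Jm+\frac u2+\frac{Q^2}{2\Theta}.
\]
Thus $u\le2+6Jm+\big(28J\ell\Lambda^2\delta/(\eta\mu)\big)^2$, and $|\cS|\le2u+\ell\le N$.

\paragraph{Cost of the proximal step.}
Let $x\in\Ball(x^k,2r)\subset\Ball(x^\star,3r)$. This ball lies in $\Ball(x^\star,D)$. We have
\[
\Big\|\mu x+\frac1n\sum_ia_i\Big\|=\Big\|\mu(x-x^\star)-\frac1n\sum_iv_i\Big\|\le3\mu r+G.
\]
Since $n\pi_i\ge1$, the remaining terms of $H(x)$ have total norm at most $2nG$. So Lemma~\ref{lem:cut} applies with $\Gamma=3\mu r+3nG$ and $\varrho\le2r+2nG/\mu$. With $\zeta=\eta r/2$ and $r>\epsilon$, we get $\log(16\varrho r/\zeta^2)\le\Phi$.

The number of evaluations of $H$ is therefore at most $1+2.2\,d\Phi\le3d\Phi$, and each costs $|\cS|\le N$ calls. The first phase costs at most $(2J+1)n$ calls.\qed

\section{Proof of Theorem~\ref{th:random}}

\paragraph{Variation on a ball.}
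For $z\in\R^d$ and $h>0$, define
\[
O_i(z,h)\eqdef3\sqrt d\sum_{j=1}^d\sum_{\pm}\norm{a_i(z\pm2\sqrt d\,he_j)-a_i(z)},
\]
where $e_1,\ldots,e_d$ is the standard basis. Let $x\in\Ball(z,h)$ and $a\in A_i(x)$. Some coordinate of $a-a_i(z)$ has absolute value at least $\norm{a-a_i(z)}/\sqrt d$. So one of the points $z\pm2\sqrt d\,he_j$ meets the conditions of Lemma~\ref{lem:probe}, with $r=h$ and $\Lambda=2\sqrt d$. Together with \eqref{eq:mean}, this gives
\begin{equation}\label{eq:osc}
\norm{a-a_i(z)}\le O_i(z,h),\qquad\sum_{i=1}^n\E\,O_i(z,h)\le12d^2nLh .
\end{equation}
Take $z=x^0$ and $h=D$. By Markov's inequality, $\sum_iO_i(x^0,D)\le G/2$ except with probability $p/2$. This proves the bound on $\max_i\norm{a_i-a_i'}$.

\paragraph{Trimming.}
Let $X_i\ge0$ be independent with $\sum_i\E X_i\le Q$, where $Q>0$, and let $t>0$. The variables $Y_i\eqdef\min\{tX_i/Q,1\}$ satisfy $\sum_i\E Y_i\le t$. By (P3), $\sum_iY_i<3t$ except with probability $e^{-t}$. On this event, the set $\mathcal E\eqdef\{i:Y_i=1\}$ satisfies
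\begin{equation}\label{eq:trimming}
|\mathcal E|\le3t,\qquad\sum_{i\notin\mathcal E}X_i\le3Q .
\end{equation}

\paragraph{Uniformity.}
Let $h\eqdef\epsilon/(24d^2)$, and let $\mathcal Z$ be an $h$-net of $\Ball(x^0,D)$ with
\[
|\mathcal Z|\le(1+2D/h)^d\le(49d^2D/\epsilon)^d.
\]
For $z,z'\in\mathcal Z$, consider the independent variables
\[
X_i\eqdef\norm{a_i(z)-a_i(z')}+O_i(z,h)+O_i(z',h).
\]
By \eqref{eq:mean} and \eqref{eq:osc}, their expectations sum to at most $Q\eqdef nL(\norm{z-z'}+\epsilon)$. Take $t\eqdef m/3\ge\log(2|\mathcal Z|^2/p)$. Except with probability $p/2$, \eqref{eq:trimming} holds for all pairs $(z,z')$.

Given $x,x'\in\Ball(x^0,D)$, choose $z,z'\in\mathcal Z$ within distance $h$ of them. By \eqref{eq:osc}, $\norm{a_i-a_i'}\le X_i$ for all $a_i\in A_i(x)$ and $a_i'\in A_i(x')$. Therefore
\[
\frac1n\sum_{i\notin\mathcal E}\norm{a_i-a_i'}\le3L\big(\norm{x-x'}+2h+\epsilon\big)\le7L\max\{\norm{x-x'},\epsilon\}.\qquad\qed
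\]

\section{Proof of Theorem~\ref{th:main}}

Apply Theorem~\ref{th:random} with the deterministic radius $D'\eqdef(\Lambda+2)R$. If $\norm{x^0-x^\star}\le R$, then $\Ball(x^\star,(\Lambda+1)R)\subset\Ball(x^0,D')$. On the event of that theorem, we may take $x'=x^\star$ and $a_i'=a_i^\star$. Assumption~\ref{as:trim} then holds at radius $(\Lambda+1)R$, with
\[
\delta=7L,\qquad m=6d\log\frac{49d^2D'}{\epsilon}+3\log\frac2p,\qquad G=\frac{48d^2nLD'}{p}.
\]
Now apply Theorem~\ref{th:alg} conditionally on the operators. The total failure probability is at most $2p$, and the number of calls is at most $T(2J+1)n+3dT\Phi N$.

(i) Here $\Lambda\le2e\sqrt d$. The quantities $T,J,\ell,\Phi$ are $\tO(1)$, and $m=\tO(d)$. So \eqref{eq:N} gives $N=\tO(d+d^2L^2/\mu^2)$, and \eqref{eq:main} follows.

(ii) Constants may now depend on $\alpha$ and $c$. Since $\eta\le n^{-1/J}$, we have $T\le\lceil cJ\rceil=\cO(1)$. The hypotheses give $d\le n$ and $L/\mu\le n$, so $D'/\epsilon$ and $G/(\mu\epsilon)$ are at most polynomial in $n$. Hence $\ell,\Phi=\cO(\log n)$ and $m=\cO(d\log n)$. Moreover,
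\[
\Lambda^4/\eta^2\le16d^2(3Tn^2)^{4/J}\cdot4n^{2/J}=\cO(d^2n^{\alpha/2}).
\]
It follows that
\[
d\Phi N=\cO\Big(\big(d^2+n^{\alpha/2}d^3L^2/\mu^2\big)\log^3n\Big)=\cO(n^{1-\alpha/2}\log^3n)=\cO(n).\qquad\qed
\]

\section{Proof of Proposition~\ref{prop:ex}}

In both cases, $a_i(x)$ is the element of least norm in $A_i(x)$. Let $\varphi_h$ be a standard smooth mollifier supported in $\Ball(0,h)$.

(a) Let $f\eqdef f_i$ with $i$ uniform in $[n]$, and let $F\eqdef\E f$. Fix $x$. For $t>0$, convexity gives
\[
0\le f'(x;e_j)+f'(x;-e_j)\le\frac{f(x+te_j)+f(x-te_j)-2f(x)}{t}.
\]
The right side has expectation at most $\beta t$. Letting $t\to0$ shows that all partial derivatives of $f$ exist at $x$ almost surely. Being convex, $f$ is then differentiable at $x$ almost surely.

Put $f^h\eqdef f*\varphi_h$. At a point of differentiability, all nearby subgradients tend to the gradient. So $\nabla f^h(x)\to\nabla f(x)$ almost surely as $h\to0$.

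By convexity, the supremum of $|f|$ on a cube is at most three times its largest value at the vertices and the center, and is therefore integrable. Fubini's theorem gives $\E\nabla^2f^h=\nabla^2(F*\varphi_h)\preceq\beta I$. A positive semidefinite matrix $S$ satisfies $\norm{Sv}^2\le\operatorname{tr}(S)\abr{v,Sv}$. By the Cauchy--Schwarz inequality, for all $z$ and $v$,
\[
\E\norm{\nabla^2f^h(z)v}\le\sqrt{d\beta\cdot\beta\norm v^2}=\sqrt d\,\beta\norm v .
\]
Integrating along the segment from $x$ to $y$ and applying Fatou's lemma as $h\to0$ proves \eqref{eq:mean}.

(b) We use a change of variables through the identity plus a monotone map. This device is classical \cite{aa99}, and is used with random tilts in \cite{ads26}.

Fix $i$, and let $g$ be the least-norm selection of $C_i$. The map $g^h\eqdef g*\varphi_h$ is smooth, monotone and bounded by $M$. It converges to $g$ almost everywhere as $h\to0$. Let $s\eqdef\sigma/(M\sqrt d)$, and let $S$ denote the Jacobian of $g^h$. Monotonicity gives
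\[
\norm{(I+sS)v}^2\ge\norm v^2+s^2\norm{Sv}^2.
\]
All singular values of $I+sS$ are thus at least $1$, and $s\norm S\le\norm{I+sS}\le|\det(I+sS)|$.

Let $\phi$ and $\psi$ be the densities of $\mathcal N(0,\sigma^2I)$ and $\mathcal N(0,(1+\frac1d)\sigma^2I)$. We have $\norm{u+z}^2\le(1+\frac1d)\norm u^2+(1+d)\norm z^2$. So, for $\norm z\le\sigma/\sqrt d$,
\[
\log\frac{\phi(u)}{\psi(u+z)}\le\frac d2\log\Big(1+\frac1d\Big)+\frac{d\norm z^2}{2\sigma^2}\le1 .
\]
For each $x$, the map $u\mapsto u+sg^h(x+u)$ is injective, and $\norm{sg^h}\le\sigma/\sqrt d$. A change of variables gives
\[
s\,\E\norm{S(x+u_i)}\le e\int\big|\det(I+sS(x+u))\big|\,\psi\big(u+sg^h(x+u)\big)\,du\le e .
\]
Integrating along a segment gives $\E\norm{g^h(x+u_i)-g^h(y+u_i)}\le(e/s)\norm{x-y}$. Since $u_i$ has a density, Fatou's lemma gives the same bound for $g$.\qed

\section{Proof of Theorem~\ref{th:lower}}

\paragraph{The instance.}
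Let $t\eqdef M/(2\mu nK)$, so that $R=t\sqrt K$ and $\epsilon=t/4$. Draw a uniformly random orthonormal family $v_1,\ldots,v_K$ in $\R^d$. Independently, draw distinct indices $i_1,\ldots,i_K$ uniformly from $[n]$. Define
\[
l_1(x)\eqdef t-\abr{v_1,x},\qquad l_j(x)\eqdef\abr{v_{j-1}-v_j,x}-\frac t{2K}\quad(2\le j\le K),\qquad W(x)\eqdef2\max\{\norm x-2R,0\}.
\]
Set $f_{i_j}\eqdef\frac M2\max\{l_j,W\}$, and $f_i\eqdef\frac M2W$ for all other $i$. These functions are convex and $M$-Lipschitz. If $f_i(x)=\frac M2W(x)$, an evaluation of $A_i$ at $x$ returns the least-norm element of $\frac M2\partial W(x)$. This is a subgradient of $f_i$, because $f_i\ge\frac M2W$ everywhere. Otherwise $i=i_j$ for some $j$, and the evaluation returns $\frac M2\nabla l_j$.

Let $\xi_j\eqdef t(1-\frac{j-1}{2K})\in(t/2,t]$ and $\bar x\eqdef\sum_j\xi_jv_j$. Then $\norm{\bar x}\le R$, and $W$ and all the $l_j$ vanish at $\bar x$. The numbers $\lambda_j\eqdef\frac{2\mu n}{M}\sum_{j'\ge j}\xi_{j'}$ lie in $[0,1]$, so $\frac M2\lambda_j\nabla l_j\in\partial f_{i_j}(\bar x)$. Comparing the coefficients of each $v_j$ shows that
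\[
\mu\bar x+\frac M{2n}\sum_{j=1}^K\lambda_j\nabla l_j=0.
\]
Hence $x^\star=\bar x$.

Each operator with $i\notin\{i_1,\ldots,i_K\}$ vanishes on the open ball of radius $R$ around $x^\star$ and is bounded by $M$. This justifies the claim after the theorem that Assumption~\ref{as:trim} holds with $m=K$ and $\delta=M/R$.

\paragraph{An idealized run.}
Fix the random bits of the algorithm, and let $n_0<nK/8$ bound its number of calls. We run it against an idealized oracle with a counter $j$, initially $0$.
\begin{itemize}
\item A call to one of $i_1,\ldots,i_j$ is answered truthfully.
\item A call to $i_{j+1}$ is answered truthfully, and increases the counter by one.
\item Any other call is answered as if the function were $\frac M2W$.
\end{itemize}
Given the indices, consider the event that the counter equals $j$ just before a given call. This event, and the call itself when it occurs, depend only on $v_1,\ldots,v_j$. The same holds for the output. Conditionally on these data, $v_{j+1},\ldots,v_K$ form a uniform orthonormal family in a subspace of dimension at least $d/2$.

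\paragraph{The idealized answers are correct.}
Associate a point $y$ with each call. For an evaluation, $y$ is the query point. For a resolvent with arguments $(\gamma,z)$, let $y\eqdef(I+\gamma\frac M2\partial W)^{-1}(z)$. If $f_i(y)=\frac M2W(y)$, then $\frac M2\partial W(y)\subset\partial f_i(y)$, and the true answer coincides with the answer for $\frac M2W$.

So an idealized answer at counter $j$ can be wrong only if $i=i_{j'}$ with $j'\ge j+2$ and $l_{j'}(y)>W(y)$. For $\norm y\ge8R$, we have $W(y)\ge\frac32\norm y\ge l_{j'}(y)$. A wrong answer therefore requires
\[
\norm y<8t\sqrt K\qquad\text{and}\qquad\abr{\frac{v_{j'-1}-v_{j'}}{\sqrt2},y}>\frac{t}{2\sqrt2K}.
\]
The unit vector in this inner product is conditionally uniform in the subspace above. By (P2), each call is answered wrongly with probability at most $\omega\eqdef\exp(-d/(2048K^3))$. If no answer is wrong, the real and idealized runs coincide.

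\paragraph{The counter is slow.}
After the algorithm stops, extend the idealized run by calls that cycle through $[n]$. For $0\le j<K$, let $T_j$ be the number of calls made while the counter equals $j$. Condition on all the $v$'s and on $i_1,\ldots,i_j$. This determines $T_0,\ldots,T_{j-1}$. It also determines the sequence of calls that the run follows from then on, until it hits $i_{j+1}$.

The index $i_{j+1}$ is uniform among at least $n/2$ indices. So $T_j\ge n/4$ with conditional probability at least $1/2$. The number of such $j$ thus stochastically dominates a binomial variable with parameters $K$ and $1/2$. With probability at least $1/2$, we have $\sum_jT_j\ge nK/8>n_0$, and the algorithm stops while the counter is below $K$.

\paragraph{The output.}
An output $x$ within distance $\epsilon=t/4$ of $x^\star$ satisfies $\norm x\le2t\sqrt K$ and $\abr{v_K,x}\ge t/4$. If the final counter is below $K$, then $v_K$ is conditionally uniform in the subspace above. By (P2), the idealized output then succeeds with probability at most $\exp(-d/(256K))\le\omega$.

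Altogether, the real run succeeds with probability at most $\frac12+(n_0+1)\omega$. We have $\omega\le1/(4nK)$ and $n_0+1\le\frac58nK$, so this is less than $2/3$. Averaging over the random bits, and then fixing an instance whose success probability is at most the average, completes the proof.\qed

\end{document}
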